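\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{csquotes}

\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem{assumption}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\base}{\overline{\pi}}
\newcommand{\tuned}{\widehat{\pi}}

\title{RLHF Beyond IIA: Hidden Majorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When annotators pick a favorite among $k\ge 3$ responses, standard reinforcement learning from human feedback (RLHF) can converge to responses that a majority rejects. We show that, if responses are too numerous to repeat within a query, every algorithm can miss the majority, whether or not it assumes independence of irrelevant alternatives (IIA). The best win rate that can be guaranteed falls from $1/2$ for pairs to exactly $1-1/\sqrt3$ for triples, and to $(1+\ln k+o(1))/k$ for long lists. Mixing list lengths restores $1/2$ if and only if pairs are included or the reciprocals of the lengths have an infinite sum.
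\end{abstract}

\section{Introduction}

Generative AIs learn what people want largely by watching them choose. In {\it reinforcement learning from human feedback} (RLHF), a language model proposes responses, annotators select among them, and the model is tuned on their selections \cite{christiano,ouyang,rafailov}. The usual query offers two responses. It is tempting to offer more, and any product that displays several suggestions and records the one that is used collects such data for free.

Xu et al.\ \cite{xu} discovered that this change of format is dangerous. They study a population with two types of individuals, each favoring one of two categories of messages. Their main result is that, with three or more responses per query, reward learning followed by policy optimization (RLPO) and direct preference optimization (DPO) can put all of their probability on the category favored by the minority. They trace the failure to the logit model fitted by these algorithms, which assumes independence of irrelevant alternatives (IIA). They ask for algorithms that mitigate the problem and for a better understanding of query formats.

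One might hope that discarding IIA cures the problem. An example shows why it does not. Suppose that responses come in two styles:
\begin{displayquote}
\begin{tabular}{ll}
{\bf prompt} & {\it Suggest a name for my bakery.}\\
{\bf plain response} & {\it Main Street Bakery}\\
{\bf playful response} & {\it Bread Winners}
\end{tabular}
\end{displayquote}
Every annotator finds all plain names equally acceptable. Each playful name, independently, annoys a given annotator with probability $g=(\sqrt5-1)/2\approx0.618$ and delights them otherwise. Thus $61.8\%$ of annotators prefer any plain name to any playful one. Now consider queries with three names. A plain name beats two playful ones with probability $g^2$, and a playful name beats two plain ones with probability $1-g$. These numbers are equal. A population with the roles of the two styles exchanged therefore produces the same data and has the opposite majority. No learner can tell the two apart.

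In this paper we establish that such hidden majorities exist for every list length $k\ge3$, and we quantify the harm they do. Proposition~\ref{prop:all} extends the failure found in \cite{xu} from two algorithms to all algorithms, by allowing general populations and large message sets. The hidden majority can be as large as $1-(1+\ln k)/k$. Proposition~\ref{prop:value} gives algorithms that match this limit, exactly for triples and up to $o(1/k)$ for long lists. Proposition~\ref{prop:mixed} treats an arbitrary set of list lengths and determines the unavoidable loss up to a universal constant factor. Finally, Proposition~\ref{prop:convex} returns to the precise setting of \cite{xu}. It shows that their failure threshold is sharp and is shared by a broad class of convex losses, including those that convert each list into pairwise comparisons.

Most analyses since \cite{xu} concern pairwise data. Reward learning then implements the Borda count \cite{siththaranjan}, is sensitive to near duplicates \cite{procaccia}, and violates basic axioms when rewards are linear \cite{ge}. With pairs, however, a maximal lottery \cite{fishburn,munos,maura} wins at least half the time against every competitor. The algorithm-independent limit of G\"olz et al.\ \cite{golz} concerns average utility rather than majorities. For longer lists, Pukdee et al.\ \cite{pukdee} analyze reward learning when all choices derive from a single reward function. The impossibility result closest to ours is that of Halpern et al.\ \cite{halpern}, who show that rankings of short lists do not determine the plurality winner. Our question runs in the other direction, from favorites in long lists to pairwise majorities. We share two devices with their proof: ranking a random subset above the alternatives of interest, and using one indistinguishable population for each possible winner. One of our algorithms is the stable lottery \cite{cheng,charikar}, which Cai and Zheng \cite{cai} brought to RLHF in order to generate several responses at once. We show that its guarantee for a single response is optimal for triples, and we obtain a better guarantee for long lists with a new algorithm.

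\section{Messages, Choices, and Preference Data}

We adopt the framework of \cite{xu}, with any number of message categories and no restriction on the population. As there, the prompt is held fixed and left out of the notation.

\subsection{Messages and Categories}

A finite set $\Mc$ of {\it messages} is partitioned into $m\ge2$ nonempty {\it categories} $\Mc_1,\ldots,\Mc_m$. Let $N=\min_i|\Mc_i|$. A language model, or {\it policy}, $\pi$ generates messages from a distribution $P_\pi$. We write $\pi_i$ for the policy that is uniform on $\Mc_i$. For a probability vector $\alpha$, the policy $\pi_\alpha$ samples $i$ from $\alpha$ and then follows $\pi_i$. The {\it base policy} is $\base=\pi_\zeta$, where every $\zeta_i$ is positive.

\subsection{Choice Models}

A {\it choice model} $(\Zc,p,r)$ describes a population. An individual has a type $Z\in\Zc$ drawn from $p$ and assigns reward $r(x|Z)$ to message $x$. Given a list, the individual picks uniformly among the entries of largest reward. The share of the population that prefers $x$ to $x'$, with ties split evenly, is
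\[
w(x,x')=\Pr\big(r(x|Z)>r(x'|Z)\big)+\tfrac12\Pr\big(r(x|Z)=r(x'|Z)\big).
\]
In the {\it dichotomy model} of \cite{xu}, there are two categories and two types. Type $z$ assigns reward one to $\Mc_z$ and zero to the other category.

\subsection{Preference Data}

A dataset $\data$ consists of $n$ pairs $(\Yc,y)$, where $\Yc$ is a list and $y$ is the entry chosen from it. Let $K\subseteq\{2,3,\ldots\}$ be a nonempty set of list lengths.

\begin{assumption}[list data]\label{as:data}
The $n$ data are independent. For each, a length is drawn from a distribution $\omega$ with support $K$, that many entries are drawn independently from $P_{\base}$, and an independently drawn individual makes the choice.
\end{assumption}

The setting of \cite{xu} is the case of a single length and a dichotomy model.

\subsection{Win Rates}

Let $w(\pi,\pi')$ be the average of $w(x,x')$ over independent $x\sim P_\pi$ and $x'\sim P_{\pi'}$, and abbreviate $w_{ij}=w(\pi_i,\pi_j)$. The {\it win rate} of a policy is its share against the strongest category:
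\[
W(\pi)=\min_j w(\pi,\pi_j).
\]
If $W(\pi)<1/2$, a majority would rather receive messages from some fixed category. When a dichotomy model is split $60$ to $40$ and a policy generates only the minority's category, its win rate is $0.4$.

\section{RLHF Algorithms}

An {\it algorithm} is any rule, possibly randomized, that maps the categories, the base policy, and the dataset to a policy $\tuned$. It may inspect individual messages and may output any distribution on $\Mc$.

We call $v$ {\it achievable} for $(K,m)$ if, for every $\omega$ with support $K$ and every $\zeta$, some algorithm satisfies
\[
\liminf_{n\to\infty}\ \inf\ \E[W(\tuned)]\ge v
\]
under Assumption~\ref{as:data}. The inner infimum is over category sizes and choice models, so the amount of data needed may not grow with the number of possible messages. Let $V(K,m)$ be the supremum of the achievable values, and let
\[
V_k=\inf_{m\ge2}V(\{k\},m)
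\]
be the best win rate that lists of length $k$ guarantee for any number of categories. We now describe the particular algorithms that we analyze.

\subsection{Reward Learning with a Convex Loss}\label{se:convex}

Call $\ell:\R^k\to[0,\infty)$ a {\it convex choice loss} if it is convex, symmetric in its last $k-1$ arguments, unchanged when a constant is added to all arguments, and differentiable at $0$ with $\partial_1\ell(0)<0$. Its arguments are the estimated rewards of the entries of a list, with the chosen entry first. Cross-entropy is one example. Another is $\sum_{l=2}^k\chi(r_1-r_l)$, which converts a choice into $k-1$ pairwise comparisons. Here $\chi$ can be the logistic loss, or the hinge or squared loss with a positive margin.

RLPO assigns a reward $\psi_i$ to each category by minimizing the sum of $\ell$ over the data. It then maximizes $n$ times the expected reward minus $\beta>0$ times the KL divergence from $\base$, which gives
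\begin{equation}\label{eq:gibbs}
P_{\tuned}(\Mc_i)\propto\zeta_i e^{n\psi_i/\beta}.
\end{equation}
DPO uses \eqref{eq:gibbs} to express $\psi$, up to a constant, in terms of the policy, and minimizes the same loss. The two algorithms therefore have the same solutions.

\subsection{Stable Lotteries}\label{se:stable}

Let $q(c_1,\ldots,c_k)$ be the probability that the first entry is chosen when the entries are drawn independently from $\pi_{c_1},\ldots,\pi_{c_k}$. To estimate it, take the data whose lists have this multiset of categories, compute the fraction in which the choice lies in $\Mc_{c_1}$, and divide by the multiplicity of $c_1$. Call the result $\widehat q(c_1,\ldots,c_k)$, and set it to zero if there are no such data.

A message from category $j$ beats $k-1$ messages from $\pi_\alpha$ with probability
\[
f_j(\alpha)=\sum_{c_2,\ldots,c_k}\alpha_{c_2}\cdots\alpha_{c_k}\,q(j,c_2,\ldots,c_k).
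\]
The {\it stable lottery algorithm} replaces $q$ by $\widehat q$, minimizes $\max_jf_j(\alpha)$, and outputs $\pi_\alpha$.

\subsection{Maximal Lotteries from Lists}\label{se:maximal}

A maximal lottery is an optimal strategy in the zero-sum game with payoffs $w_{ij}-w_{ji}$. Lists do not reveal these payoffs, so we use a substitute. A {\it surrogate margin} is a matrix $S$ with $S_{ij}=-S_{ji}$ whose entries are fixed finite linear combinations of values of $q$ on lists with lengths in $K$. The associated algorithm forms a skew-symmetric estimate $\widehat S$ from $\widehat q$. It outputs $\pi_\alpha$ for some $\alpha$ with $\sum_i\alpha_i\widehat S_{ij}\ge0$ for all $j$, which exists by the minimax theorem.

For long lists we propose the surrogate margin
\begin{equation}\label{eq:surrogate}
S_{ij}=h_{ij}-h_{ji},\qquad
h_{ij}=q(i,\underbrace{j,\ldots,j}_{k-1})-q(\underbrace{i,\ldots,i}_{J},\underbrace{j,\ldots,j}_{k-J}),\qquad J=\lceil\sqrt k\rceil.
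\end{equation}
Intuitively, a message that wins through its own rare appeal is hardly affected by a few companions from its category. A message that wins because its whole category is liked must share those wins with its companions. The difference $h_{ij}$ retains wins of the second kind.

\section{Perverse Incentives}

We state and interpret our results here and prove them in the appendix. For $k\ge3$, let
\[
u_k=k^{-1/(k-1)},\qquad
\epsilon_3=1-\frac1{\sqrt3},\qquad
\epsilon_k=\frac12-\frac{u_k^2-u_k^k}{2(1+u_k^k)}\quad(k\ge4).
\]
Every $\epsilon_k$ is less than $1/2$.

\subsection{Arbitrary Algorithms}

Our first result says that a category can defeat all others by a wide margin and leave no trace of this in the data.

\begin{restatable}[failure of every algorithm]{proposition}{propAll}\label{prop:all}
Fix $k\ge3$ and any partition of $\Mc$ into $m\ge2$ categories. There are $m$ choice models such that
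\begin{itemize}
\item[(a)] in model $i$, $w(x,x')=1-\epsilon_k$ for all $x\in\Mc_i$ and $x'\notin\Mc_i$, and $w(x,x')=1/2$ for all $x,x'\in\Mc_i$;
\item[(b)] all $m$ models have the same choice probabilities on every list of $k$ distinct messages.
\end{itemize}
Under Assumption~\ref{as:data} with $K=\{k\}$, for every algorithm and every $n$, there is an $i$ such that in model $i$
\begin{equation*}
\E\big[P_{\tuned}(\Mc_i)\big]\le\frac1m+\binom k2\frac nN.
\end{equation*}
If instead each list consists of $k$ distinct messages, selected by any rule that may depend on earlier data, the bound holds without the last term.
\end{restatable}

In particular, suppose that lists are free of repetitions and that an algorithm succeeds in model $2$, so that $P_{\tuned}(\Mc_2)\to1$ as $n\to\infty$. Then in model $1$ it has $P_{\tuned}(\Mc_1)\to0$, although a majority prefers $\Mc_1$. This is the outcome that \cite{xu} establishes for RLPO and DPO.

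A thought experiment explains how a majority is hidden. Suppose that each message, independently with probability $1-s$, happens to captivate an annotator, who then ranks it above everything else. The annotator's view of the categories matters only when no entry is captivating. This has probability $s^2$ for a pair and $s^k$ for a list. At $s=1-(\ln k)/k$, the view decides almost all pairs but at most a fraction $1/k$ of lists. A small amount of contrary opinion then cancels the remaining signal exactly.

The proposition departs from \cite{xu} in two ways, and both are necessary. First, its populations are not dichotomy models. In a dichotomy model, the majority can be found by counting choices from lists that contain both categories. Second, it requires repetitions to be rare or absent, because the lists $(x,x',\ldots,x')$ and $(x',x,\ldots,x)$ together reveal $w(x,x')$. For free-form text, the number of messages far exceeds the size of any dataset.

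\subsection{The Best Achievable Win Rate}

Since failure cannot be eliminated, we ask how far it can be reduced.

\begin{restatable}[optimal win rate]{proposition}{propValue}\label{prop:value}
For every $k\ge3$,
\[
1-u_k\ \le\ V_k\ \le\ \epsilon_k\ \le\ \min\left\{1-u_k+\frac1k,\ \frac{1+\ln k}{k}\right\}.
\]
In particular $V_3=1-1/\sqrt3$, which the stable lottery algorithm achieves. As $k\to\infty$,
\[
V_k=\frac{1+\ln k}{k}-O\left(\frac{\ln^2k}{k^{3/2}}\right),
\]
and the algorithm with surrogate margin \eqref{eq:surrogate} achieves a win rate of this form.
\end{restatable}

Table~\ref{tab} evaluates the bounds. Because $1-u_k=(\ln k+o(1))/k$, the guarantee we prove for the stable lottery falls short of the optimum by about $1/k$ for very long lists. The surrogate margin \eqref{eq:surrogate} recovers this term.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccccc}
$k$ & 3 & 4 & 5 & 10 & 100\\\hline
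lower bound $1-u_k$ & 0.423 & 0.370 & 0.331 & 0.226 & 0.045\\
upper bound $\epsilon_k$ & 0.423 & 0.397 & 0.362 & 0.258 & 0.053
\end{tabular}
\caption{Bounds on the best win rate $V_k$, rounded to three decimals.}\label{tab}
\end{table}

The proof also shows that $S_{ij}>0$ whenever $w_{ij}$ exceeds a threshold of the form $1-(1+\ln k-o(1))/k$. The size of the hidden majority in Proposition~\ref{prop:all} is therefore optimal up to $o(1/k)$, even for two categories. For two categories and triples, the example in the introduction is exactly extremal. Indeed, if $w_{12}>g$, then Jensen's inequality gives $q(1,2,2)\ge w_{12}^2>1-g>w_{21}\ge q(2,1,1)$, so the data reveal the majority.

\subsection{Lists of Varying Length}

A majority that is hidden at one list length may be visible at another. The next result measures the benefit of mixing lengths through the product
\[
B_K=\prod_{k\in K}\frac{k-2}{k+2}.
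\]

\begin{restatable}[query formats]{proposition}{propMixed}\label{prop:mixed}
For every nonempty $K\subseteq\{2,3,\ldots\}$ and every $m\ge2$,
\[
\frac{B_K}{32}\ \le\ \frac12-V(K,m)\ \le\ 4B_K.
\]
Hence $V(K,m)=1/2$ if and only if $2\in K$ or $\sum_{k\in K}1/k=\infty$.
\end{restatable}

No finite collection of longer lengths fully replaces pairs, and neither do the infinitely many lengths $4,8,16,\ldots$. Variety nevertheless helps quickly. For $K=\{3,\ldots,L\}$, the product telescopes to $24/((L-1)L(L+1)(L+2))$, so the unavoidable loss is of order $L^{-4}$.

To see where the condition comes from, let $s$ vary across annotators in our thought experiment. Lists of length $k$ weight opinions by $s^k$, while pairs weight them by $s^2$. What matters is how well the available powers approximate $s^2$, which is the subject of the M\"untz theorem \cite{borwein}. The same divergence condition is classical in the problem of recovering a distribution from expected sample maxima \cite{huang}.

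\subsection{RLPO and DPO}

We finally ask whether a change of loss function could bring reward learning up to the optimal win rate. It cannot, even for dichotomy models. Following \cite{xu}, let
\[
F(\zeta_1)=\frac{\zeta_1-\zeta_1^k}{1-\zeta_1^k-(1-\zeta_1)^k}.
\]

\begin{restatable}[failure of convex losses]{proposition}{propConvex}\label{prop:convex}
Under Assumption~\ref{as:data} with $K=\{k\}$ and a dichotomy model with $p(1)\in(0,1)$, run RLPO or DPO with any convex choice loss. As $n\to\infty$, a minimizer exists with probability tending to one, and $P_{\tuned}(\Mc_1)$ converges in probability to $0$ if $p(1)<F(\zeta_1)$ and to $1$ if $p(1)>F(\zeta_1)$.
\end{restatable}

Propositions 1 and 2 of \cite{xu} give the first of these limits for cross-entropy. That paper suggests conversion to pairwise comparisons as a possible remedy, and Proposition~\ref{prop:convex} shows that this leaves the threshold unchanged. Since $F(\zeta_1)\to1-1/k$ as $\zeta_1\to1$, these algorithms cannot guarantee a win rate above $1/k$ for all base policies. For long lists, the optimal guarantee is larger by a factor of about $1+\ln k$.

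\section{Closing Remarks}

The perverse incentives of list queries have two sources. One is the way choices are converted into rewards, and better algorithms can address it. The other is that a favorite from a list carries too little information about pairs, and only a change of query format can address that. Including any positive fraction of pairwise queries suffices in the limit of large data.

Several questions remain. We have not determined $V_k$ exactly for any $k\ge4$. Our algorithms rely on lists with particular compositions, so they may need an amount of data exponential in $k$, and we have not tried to optimize this. It would also be useful to know the best win rate when annotators rank their top few responses.

\appendix
\section{Proofs}

\subsection{Arbitrary Algorithms}

We construct the populations of Proposition~\ref{prop:all}, first for triples and then for longer lists. In both constructions, permuting the messages within a category leaves the population unchanged. This gives $w(x,x')=1/2$ for messages in the same category.

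\begin{lemma}\label{le:triples}
For $k=3$, there are choice models satisfying (a) and (b).
\end{lemma}
\begin{proof}
Let $u=1/\sqrt3$ and $\eta=(\sqrt3-1)/2$, so that $u^2=1/3$ and $\eta(u-1/3)=2/3-u$. In model $i$, all messages in $\Mc_i$ have reward $u$. An individual's rewards for the other categories are generated independently across categories, as follows. With probability $\eta$, all messages of the category share one reward, uniform on $[0,1]$. Otherwise, draw a low value uniformly from $[0,u]$ and a high value uniformly from $[u,1]$. Each message of the category then independently receives the low value with probability $u$ and the high value with probability $1-u$.

In either case, the reward of a single message outside $\Mc_i$ is uniform on $[0,1]$. It is below $u$ with probability $u=1-\epsilon_3$, which proves (a).

Let $R$ be the larger reward of two distinct messages from one category other than $\Mc_i$. Then
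\begin{align*}
\Pr(R<u)&=\eta u+(1-\eta)u^2=\tfrac13+\eta\left(u-\tfrac13\right)=1-u,\\
\E[R]&=\tfrac\eta2+(1-\eta)\left(u^2\cdot\tfrac u2+(1-u^2)\cdot\tfrac{1+u}2\right)
=\tfrac13+\tfrac u2-\tfrac\eta2\left(u-\tfrac13\right)=u.
\end{align*}
Now consider three distinct messages. If they share a category, each is chosen with probability $1/3$ by symmetry. If they lie in three categories, the same is true, since an entry from $\Mc_i$ wins with probability $u^2=1/3$ and entries outside $\Mc_i$ are symmetric.

In the remaining case, two entries share a category and one is alone. The lone entry wins with probability $\Pr(R<u)$ if it lies in $\Mc_i$, with probability $1-u$ if the other two lie in $\Mc_i$, and with probability $1-\E[R]$ otherwise. All three values equal $1-u$, and the other two entries split the rest evenly. No choice probability depends on $i$, which proves (b).
\end{proof}

\begin{lemma}\label{le:long}
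For $k\ge4$, there are choice models satisfying (a) and (b).
\end{lemma}
\begin{proof}
Let $s=u_k$ and $\lambda=s^k$. Fix a list $\Yc$ of $k$ distinct messages, and let $C$ be the set of categories that it meets. Let $U$ be the uniform distribution on $\Yc$, and let $U_j$ be the uniform distribution on $\Yc\cap\Mc_j$ for $j\in C$.

We first define a {\it neutral} model. An individual draws independent exponential variables $T_1,\ldots,T_m$ of rate $\lambda$ and $T_0$ of rate $1-\lambda$, and assigns reward $-\min\{T_j,T_0\}$ to messages in $\Mc_j$. By considering which variable indexed by $C\cup\{0\}$ is smallest, we see that the choice from $\Yc$ has distribution
\[
Q=\frac{\lambda\sum_{j\in C}U_j+(1-\lambda)U}{1-\lambda+|C|\lambda}.
\]

In model $i$, an individual draws independent exponential variables $T'_j$, of rate $\lambda$ for $j\ne i$ and of rate $1$ for $j=i$. The individual also marks each message independently with probability $1-s$. Rewards are arranged in four tiers, from best to worst:
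\begin{enumerate}
\item the categories $j$ with $T'_j<T'_i$, in increasing order of $T'_j$, with ties inside each category;
\item all remaining marked messages, tied;
\item all remaining messages of $\Mc_i$, tied;
\item all other messages, ordered as by an independent individual from the neutral model.
\end{enumerate}
Consider the smallest $T'_j$ with $j\in C\cup\{i\}$. If its index is $j\ne i$, the choice has distribution $U_j$. If its index is $i$, no entry is in the first tier. Then with probability $1-\lambda$ some entry is marked, and the choice has distribution $U$, because marks on distinct messages are exchangeable. With probability $\lambda$ no entry is marked, and the choice has distribution $U_i$ if $i\in C$ and $Q$ if $i\notin C$. The overall distribution is thus
\[
\frac{\lambda\sum_{j\in C\setminus\{i\}}U_j+(1-\lambda)U+\lambda U_i}{1+(|C|-1)\lambda}=Q\qquad\text{if }i\in C,
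\]
and
\[
\frac{\lambda\sum_{j\in C}U_j+(1-\lambda)U+\lambda Q}{1+|C|\lambda}=Q\qquad\text{if }i\notin C.
\]
This proves (b).

For (a), let $x\in\Mc_i$ and $x'\in\Mc_j$ with $j\ne i$. With probability $\lambda/(1+\lambda)$ we have $T'_j<T'_i$, and $x'$ wins. Otherwise, $x'$ loses if neither message is marked, and wins half the time given that at least one is marked. Hence
\begin{equation}\label{eq:eps}
w(x',x)=\frac{\lambda+(1-s^2)/2}{1+\lambda}=\epsilon_k,
\end{equation}
as required.
\end{proof}

\propAll*
\begin{proof}
Lemmas~\ref{le:triples} and~\ref{le:long} supply the models. Write $\E_i$ for expectation in model $i$, and let $\Ec$ be the event that no list contains a repetition. Two draws from $P_{\base}$ coincide with probability at most $1/N$, so $\Pr(\Ec^c)\le\binom k2n/N$. By (b), the quantity $a_j=\E_i[P_{\tuned}(\Mc_j)\mathbf 1_{\Ec}]$ does not depend on $i$. Since $\sum_ja_j\le1$, some $i$ has $a_i\le1/m$, and then $\E_i[P_{\tuned}(\Mc_i)]\le1/m+\Pr(\Ec^c)$.

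For adaptively selected lists of distinct messages, (b) and induction over the queries show that the data have the same law in all models. The same argument applies with $\Pr(\Ec^c)=0$.
\end{proof}

\subsection{The Best Achievable Win Rate}

We begin with a representation of choice probabilities. Give each entry $x$ of a list the {\it score}
\[
\big|\{x'\in\Mc:r(x'|Z)<r(x|Z)\}\big|+\xi,
\]
where $\xi$ is uniform on $(0,1)$ and independent across entries. Picking the largest score reproduces the choice model. Given $Z$, the score of an entry drawn from $\pi_i$ has a continuous distribution function $G_i$, which depends on $Z$, and independent entries have independent scores. Therefore
\begin{equation}\label{eq:scores}
q(c_1,\ldots,c_k)=\E\int G_{c_2}\cdots G_{c_k}\,dG_{c_1},\qquad w_{ij}=\E\int G_j\,dG_i.
\end{equation}
We will use the identity $\int\rho(G)\,dG=\int_0^1\rho(s)\,ds$, valid for every continuous distribution function $G$ and bounded measurable $\rho$.

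\begin{lemma}\label{le:estimate}
For each $c=(c_1,\ldots,c_k)$ with $k\in K$, $\E|\widehat q(c)-q(c)|\to0$ as $n\to\infty$, uniformly over category sizes and choice models.
\end{lemma}
\begin{proof}
The number $T$ of lists with the categories of $c$ is binomial. Its success probability is positive and depends only on $\omega$, $\zeta$, and $c$. Given $T\ge1$, the estimate is an average of $T$ independent variables in $[0,1]$ with mean $q(c)$. Its expected error is therefore at most $\E\min\{1,T^{-1/2}\}$, which tends to zero.
\end{proof}

\begin{lemma}\label{le:stable}
For $K=\{k\}$ and every $m$, the stable lottery algorithm achieves $1-u_k$.
\end{lemma}
\begin{proof}
We first show that some $\alpha$ has $\max_jf_j(\alpha)\le1/k$. This is known \cite{charikar,cai}, and we include the fixed point argument of Nash \cite{nash} for completeness. Put $G_\alpha=\sum_i\alpha_iG_i$. By \eqref{eq:scores}, $f_j(\alpha)=\E\int G_\alpha^{k-1}dG_j$, so $\sum_j\alpha_jf_j(\alpha)=1/k$. Let $e_j(\alpha)=\max\{f_j(\alpha)-1/k,0\}$. By Brouwer's theorem, the map $\alpha\mapsto(\alpha+e(\alpha))/(1+\sum_le_l(\alpha))$ on the simplex has a fixed point, at which $\alpha_j\sum_le_l=e_j$. If $\sum_le_l>0$, then every $j$ with $\alpha_j>0$ has $f_j(\alpha)>1/k$, a contradiction. So all $e_j$ vanish.

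Let $\delta=\max_c|\widehat q(c)-q(c)|$. Replacing $q$ by $\widehat q$ changes each $f_j$ by at most $\delta$, so the output $\widehat\alpha$ has $\max_jf_j(\widehat\alpha)\le1/k+2\delta$. For fixed data, Jensen's inequality gives
\[
1-w(\tuned,\pi_j)=\E\int G_{\widehat\alpha}\,dG_j\le f_j(\widehat\alpha)^{1/(k-1)}\le(1/k+2\delta)^{1/(k-1)}.
\]
By concavity, $\E[W(\tuned)]\ge1-(1/k+2\E[\delta])^{1/(k-1)}$. Lemma~\ref{le:estimate} completes the proof.
\end{proof}

The next lemma reduces the analysis of a surrogate margin to an inequality about two categories.

\begin{lemma}\label{le:surrogate}
Suppose that a surrogate margin satisfies $w_{ij}\ge v+S_{ij}$ for all $i$ and $j$, all category sizes, and all choice models. Then the associated algorithm achieves $v$.
\end{lemma}
\begin{proof}
For each $j$, its output satisfies
\[
w(\tuned,\pi_j)\ge v+\sum_i\alpha_iS_{ij}\ge v-\max_{i,l}|\widehat S_{il}-S_{il}|.
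\]
The expected error tends to zero uniformly, by Lemma~\ref{le:estimate}.
\end{proof}

\begin{lemma}\label{le:certificate}
Let $b=(1+\ln k)/k$. Suppose that $2\le J\le k-2$ and $\gamma=2\ln k/(J-1)\le1$. Then the surrogate margin \eqref{eq:surrogate} satisfies
\[
w_{ij}-S_{ij}\ \ge\ b-\frac{Jb^2}2-\gamma b-\frac{J+1}{k^2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:scores}, the left side is an average over types, so we may fix a type. Write $G=G_i$ and $H=G_j$. Since $H^{k-J}\ge H^{k-1}$ and $H^{k-1}\le H$,
\[
h_{ij}=\int\big(H^{k-1}-H^{k-J}G^{J-1}\big)\,dG\le\int H^{k-1}(1-G^{J-1})\,dG\le\int H(1-G^{J-1})\,dG.
\]
Integration by parts gives
\[
w_{ij}-h_{ij}\ge\int HG^{J-1}\,dG=\int\frac{1-G^J}{J}\,dH.
\]
Adding $h_{ji}=\int(G^{k-1}-G^{k-J}H^{J-1})\,dH$, we obtain
\begin{equation}\label{eq:Phi}
w_{ij}-S_{ij}\ge\int_0^1\min_{a\in[0,1]}\Phi(a,t)\,dt,\qquad
\Phi(a,t)=\frac{1-a^J}{J}+a^{k-1}-a^{k-J}t^{J-1}.
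\end{equation}

We bound $\Phi$ in two ways. Let $d=k-1>J$. The function $(1-a^J)/J+a^d$ has derivative $a^{J-1}(da^{d-J}-1)$, so it is smallest where $a^{d-J}=1/d$. Its minimum is
\[
\frac1J\left(1-\Big(1-\frac Jd\Big)d^{-J/(d-J)}\right)\ge\frac{1-e^{-J(1+\ln d)/d}}{J}\ge\frac{1-e^{-Jb}}{J}=:\mu,
\]
where the last inequality holds because $(1+\ln x)/x$ decreases for $x\ge1$. For $t\le1-\gamma$, we have $t^{J-1}\le e^{-\gamma(J-1)}=k^{-2}$, and hence $\Phi(a,t)\ge\mu-k^{-2}$.

For every $t$, the weighted inequality of arithmetic and geometric means gives
\[
a^{k-J}t^{J-1}\le\frac{k-J}{k-1}a^{k-1}+\frac{J-1}{k-1}t^{k-1}\le a^{k-1}+\frac Jkt^{k-1},
\]
and hence $\Phi(a,t)\ge-(J/k)t^{k-1}$.

Use the first bound on $[0,1-\gamma]$ and the second on $(1-\gamma,1]$. The integral in \eqref{eq:Phi} is then at least $(1-\gamma)\mu-(J+1)/k^2$. The lemma follows from $b-Jb^2/2\le\mu\le b$.
\end{proof}

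\propValue*
\begin{proof}
Lemma~\ref{le:stable} gives $V_k\ge1-u_k$. In model $i$ of Proposition~\ref{prop:all},
\[
W(\tuned)\le w(\tuned,\pi_i)=\epsilon_k+\left(\tfrac12-\epsilon_k\right)P_{\tuned}(\Mc_i).
\]
Apply that proposition and let $N\to\infty$ for each fixed $n$. This shows that $V(\{k\},m)\le\epsilon_k+(1/2-\epsilon_k)/m$, so $V_k\le\epsilon_k$. For $k=3$ the two bounds coincide.

For all $k\ge3$, we have $\epsilon_k\le1-u_k+u_k^k$. This is immediate for $k=3$ and follows from \eqref{eq:eps} otherwise. Here $u_k^k=u_k/k\le1/k$. Moreover, $u_k$ minimizes $1-s+s^k$ on $[0,1]$, and at $s=1-(\ln k)/k$ this function is at most $(1+\ln k)/k$. This proves both bounds on $\epsilon_k$.

For large $k$, the choice $J=\lceil\sqrt k\rceil$ meets the conditions of Lemma~\ref{le:certificate}, and each of the three subtracted terms is $O(k^{-3/2}\ln^2k)$. Lemma~\ref{le:surrogate} then gives the asymptotic lower bound, with an error that does not depend on $m$.
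\end{proof}

\subsection{Lists of Varying Length}

One polynomial yields both the algorithm and the indistinguishable populations. Up to normalization, it is a classical M\"untz--Legendre polynomial \cite{borwein}. We need a bound on its $L^1$ norm with a constant that is independent of $K$, which we derive by the usual argument for Carlson's inequality.

\begin{lemma}\label{le:muntz}
For each finite $K\subseteq\{3,4,\ldots\}$, there is a real polynomial $\rho(s)=s-\sum_{k\in K}a_ks^{k-1}$ with
\[
\int_0^1s^k\rho(s)\,ds=0\quad(k\in K),\qquad
\int_0^1s^2\rho(s)\,ds=\frac{B_K^2}4,\qquad
\int_0^1|\rho(s)|\,ds\le2B_K.
\]
\end{lemma}
\begin{proof}
Let
\[
f(z)=\frac1{z+2}\prod_{k\in K}\frac{k-z}{k+z}.
\]
This function vanishes at infinity and has simple poles, with residue $1/B_K$ at $-2$. Define $a_k$ by the partial fraction expansion $B_Kf(z)=1/(z+2)-\sum_ka_k/(z+k)$. Then $\int_0^1s^z\rho(s)\,ds=B_Kf(z)$ for $\operatorname{Re}z\ge0$. The two identities follow from $f(k)=0$ and $f(2)=B_K/4$.

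Let $\varphi(t)=e^{-t}\rho(e^{-t})/B_K$ for $t\ge0$, and let $\varphi(t)=0$ for $t<0$. Its Laplace transform is $f$, and it remains to prove that $\|\varphi\|_1\le2$. On the imaginary axis, $|f(\mathrm iy)|^2=1/(4+y^2)$. Plancherel's theorem thus gives $\|\varphi\|_2^2=1/4$.

Put $\tau=\sum_{k\in K}2/k$. Logarithmic differentiation gives
\[
\frac{f'(\mathrm iy)}{f(\mathrm iy)}+\tau=A(y)-\frac1{2+\mathrm iy},\qquad
A(y)=\sum_{k\in K}\frac{2y^2}{k(k^2+y^2)}.
\]
The summand decreases in $k$, and $K$ consists of integers that are at least three. Therefore
\[
0\le A(y)\le\int_2^\infty\frac{2y^2}{x(x^2+y^2)}\,dx=\ln\left(1+\frac{y^2}4\right).
\]
Since $1/(2+\mathrm iy)$ has positive real part, $|A(y)-1/(2+\mathrm iy)|^2\le A(y)^2+1/(4+y^2)$. The Laplace transform of $(t-\tau)\varphi(t)$ is $-f'-\tau f$. Plancherel's theorem and the substitution $y=2\tan\theta$ give
\begin{align*}
\int(t-\tau)^2\varphi(t)^2\,dt
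&\le\frac1{2\pi}\int_{\R}\left(\ln^2\Big(1+\frac{y^2}4\Big)+\frac1{4+y^2}\right)\frac{dy}{4+y^2}\\
&=\frac2\pi\int_0^{\pi/2}\ln^2(\cos\theta)\,d\theta+\frac1{32}
=\ln^22+\frac{\pi^2}{12}+\frac1{32}<1.34.
\end{align*}
Here we used the standard integral $\int_0^{\pi/2}\ln^2(\cos\theta)\,d\theta=\frac\pi2(\ln^22+\pi^2/12)$. By the Cauchy--Schwarz inequality,
\[
\|\varphi\|_1^2\le\int_{\R}\frac{dt}{4+(t-\tau)^2}\cdot\int_{\R}\big(4+(t-\tau)^2\big)\varphi(t)^2\,dt\le\frac\pi2(1+1.34)<4.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:two}
If $B_K>0$, there are two choice models, labeled $+$ and $-$, with the same choice probabilities on every list of distinct messages whose length lies in $K$. For some $\Delta\ge B_K/8$ that depends only on $K$, they satisfy $w(x,x')=(1\pm\Delta)/2$ for $x\in\Mc_1$ and $x'\notin\Mc_1$. In both, $w(x,x')=1/2$ if $x$ and $x'$ are both inside or both outside $\Mc_1$.
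\end{lemma}
\begin{proof}
We first find a signed measure $\nu$ on $[0,1]$, of total variation one, such that
\[
\int s^k\,d\nu=0\quad(k\in K),\qquad\Delta:=\int s^2\,d\nu\ge B_K/8.
\]
For finite $K$, take $d\nu=\rho(s)\,ds/\|\rho\|_1$ from Lemma~\ref{le:muntz}. For infinite $K$, construct these measures for finite sets increasing to $K$ and pass to a weak-$*$ convergent subsequence. The limit satisfies the moment conditions and has total variation at most one. It is nonzero because $B_K>0$, and rescaling it to total variation one can only increase $\Delta$.

Write $d\nu=\sigma\,d|\nu|$ with $\sigma(s)\in\{-1,1\}$. An individual draws $s$ from $|\nu|$ and marks each message independently with probability $1-s$. Marked messages have reward two. Unmarked messages have reward one on the individual's favored side and zero on the other. In model $+$, the favored side is $\Mc_1$ if $\sigma(s)=1$ and its complement otherwise. In model $-$, the sides are exchanged.

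On a list of $k$ distinct messages, the two models act alike unless no entry is marked. Let $Q_1$ and $Q_2$ be the choice distributions on the unmarked list when $\Mc_1$ and its complement, respectively, are favored. The choice distributions of the two models differ by $(Q_1-Q_2)\int s^k\,d\nu$, which is zero for $k\in K$. For $x\in\Mc_1$ and $x'\notin\Mc_1$,
\[
w(x,x')=\int\left(\frac{1-s^2}2+s^2\,\frac{1\pm\sigma(s)}2\right)d|\nu|=\frac{1\pm\Delta}2.
\]
The last claim holds by symmetry.
\end{proof}

\propMixed*
\begin{proof}
We first prove that $V(K,m)\le1/2-B_K/32$. If $B_K=0$, this holds because every policy has win rate $1/2$ in an indifferent population. Otherwise, use the models of Lemma~\ref{le:two}. Comparing $\tuned$ with $\pi_1$ in model $+$ and with $\pi_2$ in model $-$ gives, respectively,
\[
W(\tuned)\le\frac12-\frac\Delta2\big(1-P_{\tuned}(\Mc_1)\big)
\qquad\text{and}\qquad
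W(\tuned)\le\frac12-\frac\Delta2P_{\tuned}(\Mc_1).
\]
On the event $\Ec$ that no list contains a repetition, the data have the same law in both models. Averaging the two bounds shows that one model has $\E[W(\tuned)]\le1/2-\Delta\Pr(\Ec)/4$. For fixed $n$, we have $\Pr(\Ec^c)\le n\sum_k\omega(k)\min\{1,k^2/N\}$, which tends to zero as $N\to\infty$. Hence $V(K,m)\le1/2-\Delta/4\le1/2-B_K/32$.

We next prove that $V(K,m)\ge1/2-4B_K$. For categories $i$ and $j$, put $H=(G_i+G_j)/2$ and $D=(G_i-G_j)/2$, and define
\[
d_k(i,j)=\E\int H^{k-1}\,dD.
\]
By \eqref{eq:scores}, $d_k$ is skew-symmetric and is a fixed linear combination of values of $q$ on lists of length $k$. Direct expansion gives $d_2(i,j)=(w_{ij}-w_{ji})/4$, so $w_{ij}=1/2+2d_2(i,j)$. If $2\in K$, Lemma~\ref{le:surrogate} with $S=2d_2$ shows that $1/2$ is achievable.

If $2\notin K$, let $K'\subseteq K$ be finite and take $\rho$ from Lemma~\ref{le:muntz} for $K'$. Since $|dD|\le dH$ as measures,
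\[
\Big|d_2(i,j)-\sum_{k\in K'}a_kd_k(i,j)\Big|=\Big|\E\int\rho(H)\,dD\Big|\le\int_0^1|\rho(s)|\,ds\le2B_{K'}.
\]
The surrogate margin $S=2\sum_{k\in K'}a_kd_k$ therefore satisfies $w_{ij}\ge1/2-4B_{K'}+S_{ij}$. Apply Lemma~\ref{le:surrogate} and let $K'$ increase to $K$.

Finally, $B_K=\prod_{k\in K}(1-4/(k+2))$ vanishes exactly when $2\in K$ or $\sum_{k\in K}1/k=\infty$.
\end{proof}

\subsection{RLPO and DPO}

As in the theory of classification calibration \cite{bartlett}, convexity allows us to read the sign of the minimizer from the derivative at zero.

\propConvex*
\begin{proof}
The loss of a datum is a convex function of $\delta=\psi_1-\psi_2$. It is determined by the number $M$ of entries in $\Mc_1$ and the indicator $I$ that the choice lies in $\Mc_1$, so only finitely many such functions occur. Let $\partial_1\ell(0)=-c<0$. Symmetry and invariance under constants force each other partial derivative at zero to equal $c/(k-1)$. The derivative of the datum's loss at $\delta=0$ is thus
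\begin{equation}\label{eq:slope}
-cI+\frac c{k-1}(M-I)=\frac{ck}{k-1}\left(\frac Mk-I\right).
\end{equation}
For a list containing both categories, this is negative if $I=1$ and positive if $I=0$. With probability tending to one, both cases occur in the data. Since each term is convex and nonnegative, the total loss then tends to infinity as $|\delta|\to\infty$, and a minimizer exists.

Let $L(\delta)$ be the expected loss of one datum, and let $\kappa=1-\zeta_1^k-(1-\zeta_1)^k>0$. We have $\E[M/k]=\zeta_1$ and $\E[I]=\zeta_1^k+\kappa p(1)$. By \eqref{eq:slope},
\[
L'(0)=\frac{ck\kappa}{k-1}\big(F(\zeta_1)-p(1)\big).
\]
Suppose that $p(1)<F(\zeta_1)$. Then $L(-2\eta)<L(-\eta)$ for some small $\eta>0$. By the law of large numbers, the empirical loss obeys the same inequality with probability tending to one. In that event, convexity implies that every minimizer has $\delta<-\eta$, and \eqref{eq:gibbs} gives
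\[
P_{\tuned}(\Mc_1)\le\frac{\zeta_1}{\zeta_2}e^{-n\eta/\beta}\longrightarrow0.
\]
If $p(1)>F(\zeta_1)$, the same argument with signs reversed gives $\delta>\eta$, and $P_{\tuned}(\Mc_2)\to0$ in probability.
\end{proof}

\end{document}
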